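\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\vmin}{v_\text{min}}
\newcommand{\vmax}{v_\text{max}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Lor}{\mathcal{L}}

\begin{document}

\title{Avalanches in Lorentzian ensembles of two-phase quadratic integrate-and-fire neurons:\\ A Riccati equation with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exact firing rate of two-phase quadratic integrate-and-fire (QIF) neurons has a denominator that can vanish under excitation. We determine what the network does then. For Lorentzian heterogeneity, suitable Lorentzian initial states, and parameters bounded explicitly in terms of the spike peak, we prove that a finite fraction of the neurons fires in one cascade and that the low-dimensional description stays exact: the order parameter jumps by an amount given by one scalar equation. Without gap junctions and with positive median drive, we also find the attractor. For any such coupling $J$ and small enough heterogeneity $\Delta$, every nonstationary trajectory of the reduced system approaches a unique periodic avalanche, which misses a fraction of order $\sqrt\Delta$ of the neurons. At weak coupling the attractor is unique throughout the range of $\Delta$, with an onset of oscillations at $\Delta\propto J$ and an onset of avalanches at $\Delta\propto J^2$.
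\end{abstract}

\maketitle

Cestnik~\cite{cestnik} recently constructed a QIF neuron that spikes at a finite voltage $\vmax$, and showed that its ensembles keep the reduction~\cite{mpr,oa} to a single complex variable $Q$. Their firing rate is a quotient with denominator $\pi|\vmax-Q|^2-J\im Q$. For excitatory coupling, $J>0$, this vanishes on a circle, and the reduced equation stops making sense there. Does an ensemble ever reach the circle, and what does it do next?

Such blow-ups of the firing rate are known from population density equations~\cite{kuramoto,mauroy,carrillo,caceres}. They signal an avalanche, in which a finite fraction of the neurons fires at once. Continuing a solution past one normally means following a whole density~\cite{delarue,sadun,dou}. The standard QIF reduction never meets the problem, because no pulse can push a neuron across a threshold at infinity.

The two-phase neuron has both a finite threshold and an exact reduction. For the parameters~\eqref{eq:range} and the initial states specified below, we derive from the finite network a rule that carries $Q$ through every avalanche (Theorem~1). For purely chemical coupling and positive median drive, we then show that avalanches are the long-term behavior of weakly heterogeneous ensembles, and we compute their size and, at weak coupling, their onset (Theorem~2).

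\emph{Network. }
Write $\theta=\vmax>0$, $L=\vmax-\vmin>\theta$ and $k=J/\pi$. As in Ref.~\cite{cestnik}, both phases are described by one variable $w_j$ on the circle $\hat\R=\R\cup\{\infty\}$. The voltage is $v_j=F(w_j)$, where $F(w)=w$ on $[\vmin,\vmax]$ and $F(w)=\vmin+\vmax-\vmin\vmax/w$ elsewhere. Between spikes,
\begin{equation}\label{eq:micro}
\dot w_j=w_j^2+\eta_j+g(V_N-w_j),\qquad V_N=\frac1N\sum_{i=1}^NF(w_i).
\end{equation}
A neuron spikes when $w_j$ reaches or is carried past $\theta$ from below. Its pulse adds $J/N$ to all $N$ variables. Pulses are delivered one at a time, with the clock stopped, until none is pending. We call such a sequence a cascade. A neuron spikes at most once in a cascade. Let $Nn_N(t)$ be the number of spikes in $[0,t]$.

The $\eta_j$ are Lorentzian with half width $\Delta$ and center $\eta_0$, which includes any constant input. We assume throughout that
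\begin{equation}\label{eq:range}
0<J\le\theta/2,\qquad |\eta_0|\le\theta^2/2,\qquad 0<\Delta\le\theta^2/4,\qquad 0\le gL\le\theta^2/100 .
\end{equation}
The parameters simulated in Ref.~\cite{cestnik} satisfy these bounds.

\emph{Ansatz. }
Let $\HH$ be the open upper half-plane. Let $\Lor(q)$ be the Lorentzian law with center $\re q$ and half width $\im q$, a point mass if $q$ is real. The two-phase distribution of Ref.~\cite{cestnik} is the image of $\Lor(Q)$ under $F$. Its mean $V(Q)$ is smooth on $\HH$ and lies in $[\vmin,\vmax]$.

Put $\zeta=\eta_0+i\Delta$. We draw the pairs $(\eta_j,w_j(0))$ independently, with $\eta_j\sim\Lor(\zeta)$ and $w_j(0)\sim\Lor(q_0(\eta_j))$. Here $q_0:\HH\to\HH$ is holomorphic and continuous up to $\R$, and
\begin{equation}\label{eq:init}
q_0(\eta)\in(-\infty,0]\ \text{ for }\eta\le\eta_b:=gL-\theta^2,\qquad \re Q_0\le0,\ \text{ where } Q_0=q_0(\zeta).
\end{equation}
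The first condition starts the most strongly inhibited neurons well below threshold. The stationary state of uncoupled neurons, $q_0=i\sqrt\eta$, qualifies. Every $Q_0\in\HH$ with $\re Q_0\le0$ arises from some $q_0=-a(\eta_b-\eta)^s$ with $a>0$ and $0<s<1$. All trajectories below start in this quadrant.

\emph{Macroscopic equation with jumps. }
Write $Q=x+iy$, $u=x-\theta$, $r=|Q-\theta|$ and $D=r^2-ky$. The equations of Ref.~\cite{cestnik} simplify to
\begin{equation}\label{eq:macro}
\dot Q=f(Q)+JR,\qquad f=Q^2+\zeta+g(V-Q),\qquad R=\frac{[\theta^2+\eta_0+g(V-\theta)]\,y-\Delta u}{\pi D}.
\end{equation}
The circle $D=0$ has diameter $k$ and touches the real axis at $\theta$. We use Eq.~\eqref{eq:macro} outside it and add one rule. When $Q$ reaches the left half of the circle, it jumps:
\begin{equation}\label{eq:jump}
Q\longmapsto Q+Jm,\qquad \frac1{\pi m}-\cot(\pi m)=\ell:=\sqrt{\frac{J}{\pi y}-1}.
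\end{equation}
The function of $m$ increases from $0$ to $\infty$ on $(0,1)$, so there is exactly one root $m\in(0,1)$. At the top of the circle, $\theta+ik$, the trajectory passes without a jump.

\medskip\noindent\textbf{Theorem 1.} \emph{Assume~\eqref{eq:range} and~\eqref{eq:init}. Equations~\eqref{eq:macro} and~\eqref{eq:jump} define a unique trajectory $Q(t)$ for all $t\ge0$, with $R\ge0$ and finitely many jumps in bounded time. Almost surely, as $N\to\infty$:}

\emph{(a) At every time $t$ without a jump, the empirical voltage distribution converges weakly to the two-phase distribution with parameter $Q(t)$, and $n_N(t)\to n(t):=\int_0^tR\,dt'+\sum m$, the sum being over the jumps before $t$.}

\emph{(b) For each jump, at time $t$, there is a single cascade of $mN+o(N)$ neurons at time $t+o(1)$. All other cascades in a bounded time interval have size $o(N)$.}
\medskip

The next two sections prove this.

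\emph{Where does the jump come from? }
The mass of $[\theta,\infty)$ under $\Lor(Q)$ is $\phi/\pi$, with $\phi=\pi/2+\arctan(u/y)$. A cascade shifts $x$ by $J$ times the mass it carries across $\theta$. It should therefore conserve
\begin{equation}\label{eq:Zdef}
Z=x-k\phi,\qquad \partial_xZ=D/r^2,\qquad \partial_yZ=ku/r^2 .
\end{equation}
Where $D\ne0$, the pair $(Z,y)$ gives local coordinates. In them Eq.~\eqref{eq:macro} loses its denominator:
\begin{equation}\label{eq:Z}
\dot Z=\re f+ky,\qquad \dot y=\im f=(2x-g)y+\Delta .
\end{equation}

For $y\ge k$, $Z$ is strictly increasing in $x$. For $y<k$ it has a local maximum $Z_-(y)$ at $u_-=-\ell y$, on the left half of the circle, and a local minimum at $-u_-$. It regains the value $Z_-(y)$ at exactly one point $u_+=u_-+Jm>-u_-$. We call the set of these points the landing curve. Equality of the two values of $Z$ means $\pi m=\arctan(u_+/y)+\arctan\ell$, while $u_+/y=-\ell+\pi m(1+\ell^2)$. Taking the cotangent gives Eq.~\eqref{eq:jump}.

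\medskip\noindent\textbf{Lemma 1.} \emph{Let $Q(t)$ be a right-continuous path in $\HH$ with left limits in $\HH$ and $Q(0^-)=Q_0$. Suppose that (i) $Z$ and $y$ satisfy the integral form of Eq.~\eqref{eq:Z}, and (ii) all jumps go to the right, and on a jump segment $Z$ never exceeds its value at the ends. Then $Q$ obeys Eqs.~\eqref{eq:macro} and~\eqref{eq:jump}, it is determined by $Q_0$, and its jumps do not accumulate.}
\medskip

\noindent Proof. In the strip $x>0.9\,\theta$, $y\le k$, which contains the circle, the bounds~\eqref{eq:range} give $\dot y>0$ and $\dot Z\ge x(x-g)+\eta_0-gL>0$. Also $Z_-'(y)=u_-/y=-\ell$. Hence $Z-Z_-(y)$ strictly increases in time there. This difference is positive exactly to the right of the landing curve, so the path cannot reach that curve from the right. Three cases remain for $Q(t^-)$.

If $D>0$, a jump would initially raise $Z$, which (ii) forbids. The path then solves Eq.~\eqref{eq:macro} for a short time.

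On the left half of the circle, continuity of $Z$ and $y$ allows only the jump~\eqref{eq:jump} or no jump. Without a jump the path would stay for a short time where $Z\le Z_-(y)$, although $Z-Z_-(y)$ increases from zero. So it jumps.

At the top of the circle no jump conserves $Z$, and $y>k$ immediately afterward. The path then follows an orbit of the smooth field $D\,(f+JR)$. This field is nonzero at the top, so the orbit is unique, and $\dot y=\im f>0$ fixes its timing.

The continuation is thus unique in each case. After a jump, $Z>Z_-(y)$ until $y$ reaches $k$. Another jump requires $y$ to decrease first, hence a visit to $x<g/2$. Since left limits exist, jumps cannot accumulate. \hfill$\square$

\emph{Why does the finite network follow this rule? }
We show in three steps that every limit of the network satisfies (i) and (ii). Condition (ii) is the physical jump condition of Delarue et al.~\cite{delarue}, written for a Lorentzian.

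Step 1: a bound on spike counts. We claim that almost surely, for all large $N$, no neuron ever crosses $\theta$ downward, and the number $N\nu$ of spikes in any closed time interval of length $\tau$ obeys
\begin{equation}\label{eq:bound}
J\nu\le0.6\,\theta+0.3\,\theta^2\tau .
\end{equation}
Put $\kappa_j=\max(\theta^2,\eta_j)^{1/2}$. The lifted angle $\arctan(w_j/\kappa_j)$ grows at rate at most $\kappa_j+3g/2$, and by at most $J/(N\theta)$ per pulse. Until the first downward crossing, successive spikes of a neuron occur at angles $\pi$ apart. If neuron $j$ spikes $s_j$ times in the interval, then
\begin{equation}\label{eq:single}
\pi(s_j-1)\le(\kappa_j+3g/2)\,\tau+J\nu/\theta .
\end{equation}
Now $\mathbb E\kappa_j\le\theta+\mathbb E\sqrt{(\eta_j-\eta_0)_+}=\theta+\sqrt{\Delta/2}<1.4\,\theta$. Averaging over $j$ gives $(\pi-\frac12)\nu\le\pi+1.5\,\theta\tau$ for large $N$. This proves~\eqref{eq:bound} up to the first downward crossing.

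There is no such crossing. Neurons with $\eta_j>\eta_b$ have positive velocity at $\theta$. The others start at $w\le0$ and have velocity at most $-0.34\,\theta^2$ on $[0,0.8\,\theta]$. By~\eqref{eq:bound}, the pulses cannot carry them across that interval.

Step 2: response to a prescribed input. Let $U(t)$ be a real, locally bounded, measurable function, standing for the cumulative input. The variable $p=w-U$ is continuous on $\hat\R$ and solves
\begin{equation}\label{eq:p}
\dot p=p^2+\beta p+\gamma+\eta,\qquad \beta=2U-g,\quad \gamma=U^2-gU .
\end{equation}
We also allow complex $p$ and $\eta$. Write $p=a/b$, with $\dot a=\beta a/2+(\gamma+\eta)b$ and $\dot b=-a-\beta b/2$. The solution map is then a M\"obius map whose matrix is entire in $\eta$ and jointly continuous in $t$, $\eta$ and $U\in L^2_{\rm loc}$. Moreover $\frac d{dt}\im(a\bar b)=|b|^2\im\eta$, and $b$ cannot vanish on an interval. So for $\im\eta\ge0$ the map preserves $\HH$, and for $\im\eta>0$ and $t>0$ it sends all of $\HH\cup\hat\R$ into $\HH$.

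Let $p(t)$ be the solution with our random $\eta$ and initial state. Let $P(t)$ be the solution with $\eta=\zeta$ and $P(0)=Q_0$. Then
\begin{equation}\label{eq:ansatz}
p(t)\sim\Lor(P(t)),\qquad \pi\,\mathbb E[\text{passages through $\infty$ in }[0,t]]=\int_0^t\im P\,dt' .
\end{equation}
These are the identities of Ref.~\cite{mpr}. We verify them because $U$ may jump.

By Poisson's formula, a function that is harmonic in $\HH$, continuous up to $\R$ and $O(1+|z|^{1/2})$ has $\Lor(q)$-average equal to its value at $q$. Apply this first in $p(0)$ and then in $\eta$, to $h(p(t))$, where $h$ is the harmonic extension of any continuous function on $\hat\R$. This gives the first identity.

For the second, apply it in the same way to $\Theta_1$, where
\[
\Theta_\kappa=\int_0^t\im\Big[p-\frac{\dot p}{p+i\kappa}\Big]dt'=\int_0^t\im\frac{(i\kappa-\beta)p-\gamma-\eta}{p+i\kappa}\,dt' .
\]
The growth condition holds because $|\Theta_1-\Theta_\kappa|\le2\pi$, and the integrand is $O(\kappa)$ for $\kappa=1+|\eta|^{1/2}$. Now add the increment of $\arg(p+i)\in(0,\pi)$, which also averages to its value along $P$. The sum is $\pi$ times the number of passages along a real solution, and it is $\int_0^t\im P\,dt'$ along $P$.

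Step 3: the limit. Fix a sample for which Step 1 holds, the empirical law of the initial pairs converges, and the empirical mean of $\kappa_j$ converges to $\mathbb E\kappa_j$. This has probability one. By~\eqref{eq:bound} and the theorems of Helly and Arzel\`a--Ascoli, every subsequence has a further one along which $g\int_0^tV_N$ converges locally uniformly to some $G$, and $n_N$ converges to a nondecreasing right-continuous $n$ at its continuity points $t>0$. Set $n(0^-)=0$. Take $U=Jn+G$ in Step 2 and put $Q=P+U$.

The inputs $Jn_N+g\int_0^tV_N$ converge to $U$ in $L^2_{\rm loc}$. So whenever $t_N\to t$, the empirical law of the $p_j(t_N)$ converges to $\Lor(P(t))$. The mean number of passages through $\infty$ converges to $\pi^{-1}\int_0^ty\,dt'$. Indeed, this number is locally constant in the data when $p(0),p(t)\ne\infty$, and it is uniformly integrable by~\eqref{eq:single}. It follows that $V_N\to V(Q)$ almost everywhere, and
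\begin{equation}\label{eq:int}
Q(t)=Q_0+\int_0^tf(Q)\,dt'+Jn(t).
\end{equation}

Now observe the $N$th network at a moment, possibly inside a cascade, when the time is $t_N\to t$ and $N\nu_N$ pulses have been delivered, with $\nu_N\to\nu$. The $w_j$ have limiting law $\Lor(Q^\nu)$, where $Q^\nu=Q(t)+J(\nu-n(t))$. By Step 1, the spike count of a neuron equals its number of passages through $\infty$ plus the change in the indicator of $[\theta,\infty)$. The number of spikes emitted per neuron therefore tends to
\[
e=\frac1\pi\Big[\int_0^ty\,dt'+\phi(Q^\nu)-\phi(Q_0)\Big].
\]
Together with Eq.~\eqref{eq:int}, this gives
\begin{equation}\label{eq:pending}
Z(Q^\nu)=Z(Q_0)+\int_0^t(\re f+ky)\,dt'-J(e-\nu).
\end{equation}
Here $e-\nu\ge0$ is the limiting number of pending pulses per neuron.

At a continuity point of $n$ we can choose moments with nothing pending. This gives (i) there, and by one-sided limits everywhere. At a jump, every $\nu\in(n(t^-),n(t))$ is obtained by observing just after pulse number $\lfloor N\nu\rfloor$. Then $e\ge\nu$ gives (ii). By Lemma 1 all subsequential limits coincide and obey Eqs.~\eqref{eq:macro} and~\eqref{eq:jump}. This proves global existence, $R\ge0$, and part (a).

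Strictly inside a jump segment $Z<Z_-(y)$, so $e>\nu$ by Eq.~\eqref{eq:pending}. For large $N$, pulses thus remain pending while $\nu_N$ crosses any compact part of $(n(t^-),n(t))$, and one cascade covers that part. Conversely, a cascade of order $N$ must correspond to part of a jump of $n$. This proves part (b). \hfill$\square$

\emph{Do avalanches recur? }
From now on $g=0$ and $\eta_0>0$. We hold $\theta$ and $\eta_0$ fixed, and all constants may depend on them. By Eq.~\eqref{eq:Z} there is exactly one stationary state $Q_*=x_*+iy_*$, given by
\[
x_*=-\frac{\Delta}{2y_*},\qquad \frac{\Delta^2}{4y_*^4}+\frac{\eta_0}{y_*^2}+\frac{k}{y_*}=1 .
\]
In particular $y_*>k$. Put $A=\theta^2+\eta_0$ and $B=(\theta+J)^2+\eta_0$, and define
\begin{equation}\label{eq:thresholds}
\sigma=\frac{k\theta y_*}{D(Q_*)}-\frac\Delta{y_*},\qquad
\Delta_H=\frac{J\theta\eta_0}{\pi A},\qquad
\Delta_A=\frac{k}{\mathcal I}\Big(\frac1A-\frac1B\Big),\qquad
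\mathcal I=\int_{\R\setminus[\theta,\theta+J]}\frac{dx}{(x^2+\eta_0)^2}.
\end{equation}
As $J\to0$, $\Delta_A\sim4J^2\theta\eta_0^{3/2}/(\pi A)^2$.

A cycle is a nonconstant periodic trajectory, with its jumps filled in by horizontal segments. If it crosses the line $x=\theta$ from left to right, let $y_c$ be the height of the crossing. It carries an avalanche exactly when $y_c<k$, and the size is then given by Eq.~\eqref{eq:jump} with $y=y_c$.

\medskip\noindent\textbf{Theorem 2.} \emph{Assume~\eqref{eq:range}, $g=0$ and $\eta_0>0$.}

\emph{(a) Every trajectory converges to $Q_*$ or to a cycle with at most one avalanche per period.}

\emph{(b) There is $\varepsilon>0$ such that the following holds whenever $\Delta\le\varepsilon J$ or $J\le\varepsilon$. If $\sigma\le0$, all trajectories converge to $Q_*$. If $\sigma>0$, there is exactly one cycle. Its multiplier is less than one, and it attracts every trajectory except $Q_*$. For $\Delta\le\varepsilon J$ we always have $\sigma>0$.}

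\emph{(c) As $\Delta/J\to0$, uniformly in $J$, this cycle has $y_c/k=(1+o(1))\,\Delta/\Delta_A$. In particular, for fixed $J$ and $\Delta\to0$ it carries an avalanche, with}
\begin{equation}\label{eq:sqrt}
1-m\sim\frac1\pi\sqrt{\Delta/\Delta_A}.
\end{equation}

\emph{(d) Given $\delta\in(0,1)$, let $J$ be small enough. The attractor is $Q_*$ for $\Delta\ge(1+\delta)\Delta_H$, a cycle without avalanches for $(1+\delta)\Delta_A\le\Delta\le(1-\delta)\Delta_H$, and a periodic avalanche for $\Delta\le(1-\delta)\Delta_A$.}
\medskip

The proof occupies the next three sections.

\emph{Return map. }
By~\eqref{eq:bound} and Helly's theorem, the inputs over unit time intervals lie in a compact subset of $L^2$. Step 2 then confines $Q(t)$, for $t\ge1$, to a compact subset of $\HH$. One such set serves for all $J$ and all $\Delta$ bounded away from zero.

The jump segments fill the region between the left half of the circle and the landing curve. In the time $d\tau=dt/D$ the field is smooth, and it enters and leaves this region transversally. Trajectories close to the one through the top of the circle either do not jump or make a small jump near the top. Filled trajectories therefore never meet, and they depend continuously on their starting points.

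On the line $x=x_*$, Eqs.~\eqref{eq:Zdef} and~\eqref{eq:Z} give
\[
D\dot x=(y_*-y)\,[\,r^2(y+y_*-k)+2kux_*\,],
\]
and the bracket is positive. So the line is crossed from left to right exactly on $\Sigma=\{x=x_*,\ 0<y<y_*\}$. By the Jordan curve theorem, successive crossings of $\Sigma$ are monotone. Between two jumps $y$ must descend through $k$, which requires $x\le-\Delta/(2k)<x_*$. Hence there is at most one jump per return to $\Sigma$.

Suppose a nonstationary trajectory meets $\Sigma$ only finitely often. It then stays eventually on one side of the line. On the curve $\dot y=0$, the sign of $\ddot y$ is that of $x_*-x$, so $y$ is eventually monotone and converges. Since $\dot y\ge\Delta$ for $x\ge0$ and $\ddot y$ is bounded along the trajectory for $x\le0$, we get $\dot y\to0$. Thus $Q$ converges, and the limit must be $Q_*$.

Otherwise the crossings converge, to $Q_*$ or to a point of $\Sigma$. The linearization at $Q_*$ has determinant $[4x_*^2+2y_*(2y_*-k)]/\partial_xZ>0$. So $Q_*$ is a sink, a source, or has imaginary eigenvalues, and in the first alternative the whole trajectory tends to $Q_*$. In the second, the limit point returns to $\Sigma$. If it did not, it would converge to $Q_*$ without rotating, and $Q_*$ would be a sink attracting its neighbors too. By continuity the limit point is a fixed point of the return map. This proves (a).

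To find the multiplier $\Lambda$ of a cycle, let $X$ be the field~\eqref{eq:Z} in the coordinates $(Z,y)$. From $\partial x/\partial Z=r^2/D$ and $\partial x/\partial y=-ku/D$,
\begin{equation}\label{eq:div}
y^2\operatorname{div}(X/y^2)=2\Big(\frac{k\theta y}{D}-\frac\Delta y\Big).
\end{equation}
In particular the trace at $Q_*$ is $2\sigma$. The flux of $X/y^2$ through the curve $Z=Z_-(y)$ is $(\dot Z+\ell\dot y)\,dy/y^2$. At $u=u_-+s$ one finds $\dot Z+\ell\dot y=(\theta+s)^2+\eta_0+\Delta\ell$, and a jump changes $s$ from $0$ to $Jm$ at fixed $y$. Liouville's formula now gives
\begin{equation}\label{eq:mult}
\log\Lambda=2\oint\Big(\frac{k\theta y}{D}-\frac\Delta y\Big)dt+\log\Big(1+\frac{2\theta Jm+J^2m^2}{A+\Delta\ell}\Big),
\end{equation}
with $m=\ell=0$ if there is no jump. The integral is finite because $dt/D=d\tau$. Up to smooth endpoint factors, the same expression gives the derivative of the return map at any point. It is continuous across the trajectory through the top of the circle, so the return map is $C^1$.

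\emph{Nearly synchronous cycles. }
Synchrony is measured by $E=(|Q|^2+\eta_0)/y\ge2\sqrt{\eta_0}$, whose sublevel sets are compact discs in $\HH$. Reading $J\,dn$ as $dx$ on jump segments, we have
\begin{equation}\label{eq:E}
d\log E=\frac{2x}{|Q|^2+\eta_0}\,J\,dn-\Delta\Big(\frac1y-\frac2E\Big)dt .
\end{equation}

\medskip\noindent\textbf{Lemma 2.} \emph{Along any sequence of parameters $(J,\Delta)$ and cycles with $\max E\to\infty$,}
\[
\Delta/J\to0,\qquad y_c/k\sim\Delta/\Delta_A,\qquad \log\Lambda\sim-\log(B/A).
\]

\noindent Proof. We may assume $J\to J_0\ge0$. The compact set found above forces $\Delta\to0$. By~\eqref{eq:bound} and~\eqref{eq:E}, $\log E$ can rise only by a bounded amount in bounded time. Thus $E\to\infty$ uniformly on any time window of fixed length that ends at the maximum. There $Q$ approaches $\hat\R$ on the Riemann sphere.

We first identify the limiting motion. For fixed $r_0>0$, both $y/D$ and $R$ tend to zero uniformly on $r\ge r_0$. Away from $\theta$ the motion therefore tends to the free rotation $\dot x=x^2+\eta_0$ of $\hat\R$. On $|Q|\le2\theta$ we have $y\to0$ and $\dot Z=x^2+\eta_0+o(1)$, so it cannot stall near $\theta$. If $J_0=0$, then $Z-x\to0$ and the rotation continues through $\theta$. If $J_0>0$, then $y/k\to0$, and $Q$ jumps from $\theta+o(1)$ with $m\to1$. In both cases $Q$ goes around $\hat\R$ in bounded time, skips $[\theta,\theta+J_0]$, and crosses $\Sigma$ once per turn. One turn is therefore one period.

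By Eq.~\eqref{eq:Z}, $\pi\,dn=y\,dt+d\phi$. So $dn$ has mass $1+o(1)$ on $|Q|\le2\theta$, and it has mass $o(1)$ elsewhere. Its image under $Q$ converges to the uniform law on $[\theta,\theta+J_0]$, a point mass if $J_0=0$. Integrate Eq.~\eqref{eq:E} over a period. Since $\oint dt/y\to\infty$ and $\oint dt/E\to0$,
\begin{equation}\label{eq:balance}
\oint\frac\Delta y\,dt\sim\log\frac BA\asymp J .
\end{equation}
Hence $\Delta/J\to0$, and the total variation of $\log E$ over a period is $O(J)$.

At the crossing of $x=\theta$ we have $1/E\sim y_c/A$. So $1/E\asymp y_c$ on the whole cycle, and $1/E\sim y_c/A$ on the whole cycle if $J_0=0$. If $J_0>0$, all but $o(1)$ of the mass of $dn$ lies on the jump, where $1/E\sim y_c/(x^2+\eta_0)$. Dividing Eq.~\eqref{eq:E} by $E$ and integrating gives, in both cases,
\[
y_c\Big(\frac1A-\frac1B\Big)\sim\Delta\oint\frac{x^2+\eta_0-y^2}{(|Q|^2+\eta_0)^2}\,dt\sim\Delta\,\mathcal I .
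\]
This is the second claim.

Finally, $\pi R=(A-\Delta u/y)\,y/D$. For $r\le r_0\le\theta$ we have $y\asymp y_c\asymp\Delta/J$, so $|\Delta u/y|\le Cr_0$ with $C$ independent of $r_0$. Since $R\ge0$ and $\oint R\,dt=1-m+o(1)$, letting $r_0\to0$ yields $\oint y\,dt/D=\pi(1-m)/A+o(1)$. Also $\Delta\ell=\Delta|u_-|/y_c\to0$ when there is a jump. By Eqs.~\eqref{eq:mult} and~\eqref{eq:balance},
\[
\log\Lambda=\frac{2\theta J(1-m)}A+\log\Big(1+\frac{2\theta Jm+J^2m^2}{A}\Big)-2\log\frac BA+o(J).
\]
The first two terms add up to $\log(B/A)+o(J)$, by expansion if $J_0=0$ and because $m\to1$ if $J_0>0$. \hfill$\square$

\emph{Uniqueness of the attractor. }
First let $\Delta/J\to0$. Since $Q_*$ stays in a compact set, $\sigma>0$ and $Q_*$ is a source. By (a), cycles exist and the return map is defined on all of $\Sigma$. The cycles are nested around $Q_*$, and the innermost one attracts from inside, so it has $\Lambda\le1$. By Eq.~\eqref{eq:mult} it contains a point with $k\theta y^2\le\Delta D\le\Delta r^2$. There $r/y\to\infty$, so its $\max E$ diverges. The same is then true of every cycle surrounding it.

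By Lemma 2, all cycles have $\Lambda<1$ once $\Delta/J$ is small. Two stable fixed points of the return map would enclose one with $\Lambda\ge1$, so the cycle is unique. This proves (b) for small $\Delta/J$. Lemma 2 also gives (c), where Eq.~\eqref{eq:sqrt} follows from $\ell\sim1/[\pi(1-m)]$ as $m\to1$.

Now let $J\to0$ with $\Delta/J$ bounded below. By Lemma 2 all cycles lie in a fixed disc $E\le M$, which we take to contain $Q_*$. For small $J$ this disc lies above the circle, so the cycles have no avalanches. If $\Delta\ge CJ$ with $C$ large, the divergence~\eqref{eq:div} is negative on the disc. Then $\sigma<0$, and Dulac's criterion excludes cycles.

For $\Delta\le CJ$, put $z=(Q-Q_*)/(Q-\bar Q_*)=\rho e^{i\psi}$. Equation~\eqref{eq:macro} becomes
\[
\dot z=2iy_*z+2x_*z(1-z)+\frac{J\,[R-R(Q_*)]}{2iy_*}(1-z)^2 .
\]
With $\omega=\sqrt{\eta_0}$ and $z_\theta=(\theta-i\omega)/(\theta+i\omega)$, we have $y_*=\omega+O(J)$ and $\pi R=\omega\re[(z_\theta+z)/(z_\theta-z)]+O(J)$. To first order, the $e^{i\psi}$ component of the last term is $kz(\bar z_\theta+\rho^2z_\theta)/(2i)$. Over one turn of $\psi$, the radius therefore changes by
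\[
d(\rho)=\frac{\pi\rho}{\eta_0}\big[\Delta_H(1-\rho^2)-\Delta\big]+O(J^2).
\]
The field is smooth and vanishes at $z=0$, so this holds in $C^3$ on any interval $|\rho|\le\rho_1<1$, negative $\rho$ included. Thus $d'''<0$, and $d$ has at most three zeros, counted with multiplicity. One is $\rho=0$, and each cycle supplies a positive and a negative one.

There is hence at most one cycle. If there is one, the three zeros are simple, with $d'>0$ at the middle one and $d'<0$ at the others. So the cycle is stable and $\sigma>0$. Conversely, $\sigma>0$ produces a cycle by (a). This completes (b). Part (d) follows from (c), the absence of avalanches when $\Delta/J$ is bounded below, and $\sigma=(\Delta_H-\Delta)/\omega+O(J^2)$ for $\Delta\le CJ$. \hfill$\square$

\emph{Example. }
The size of an avalanche depends only on the ratio of the width $y$ to the coupling. By Eq.~\eqref{eq:jump}, half of the neurons fire together when $y\approx0.227J$, and nine tenths when $y\approx0.025J$.

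At weak coupling the attractor obeys a similar law with no free constants. If $J\to0$ with $\Delta/\Delta_A<1$ fixed, Theorem 2(c) shows that the avalanche size tends to the root of
\begin{equation}\label{eq:state}
\frac1{\pi m}-\cot(\pi m)=\sqrt{\frac{\Delta_A}{\Delta}-1}.
\end{equation}
Near onset this root is $m\approx(3/\pi)\sqrt{1-\Delta/\Delta_A}$, so avalanches grow continuously out of the smooth oscillation.

For a finite coupling, take $\vmax=13$ and $J=3$ from Ref.~\cite{cestnik}, with $g=0$ and $\eta_0=25$. Then $\Delta_A\approx0.122$, and the fraction of neurons missing each avalanche is asymptotic to about $0.91\sqrt\Delta$ as $\Delta\to0$. A standard QIF ensemble has no cycles at these parameters for any $\Delta>0$: it lacks the first term of Eq.~\eqref{eq:div}, and Dulac's criterion applies.

\emph{Discussion. }
An avalanche translates every $w_j$ by the same amount, and translations preserve Lorentzians. This is why the reduction survives. A reset rule would instead cut off the part of the distribution that has fired and move it elsewhere. To our knowledge, a Lorentzian or Ott--Antonsen reduction has not previously been continued through a blow-up. In the reductions of the Winfree model in Refs.~\cite{pazo_montbrio,pazo_gallego}, the phase response vanishes at the firing phase and the singularity does not arise.

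The singular denominator itself is known for identical pulse-coupled oscillators~\cite{kuramoto}, whose classical solutions are analyzed in Refs.~\cite{mauroy,carrillo}. For noisy neurons, Ref.~\cite{delarue} obtains solutions with jumps as limits of networks, and Step 3 follows that compactness strategy. Reference~\cite{sadun} constructs periodic solutions with blow-ups for a noisy mean-field model at strong coupling. The rescaled time $dt/D$ is a version of the time changes used there and in Ref.~\cite{dou}.

Closest in form are the finite-dimensional hybrid limits of DeVille, Peskin and Zeng~\cite{deville_peskin,deville_zeng}, which have periodic bursts. Their dimension is finite because each neuron is a Markov chain with finitely many states. Here the neurons are deterministic, with a continuum of voltages and excitabilities. The fold behind Eq.~\eqref{eq:jump} and the square-root onset are those of the mean-field random-field Ising model~\cite{sethna}, with the width of the disorder now a dynamical variable.

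The smooth oscillation also has precedents. Pietras~\cite{pietras} found that smooth pulses emitted before the spike make excitatory QIF ensembles oscillate, and the averaging used above is in the spirit of Ref.~\cite{clusella}. The additions here are the network limit through avalanches, the second transition at $\Delta_A$, and global attraction in the regimes of Theorem 2(b).

Several questions are left open. We have not proved uniqueness of the cycle when neither $J$ nor $\Delta/J$ is small, and our $\varepsilon$ is not explicit. Theorem 1 covers gap junctions and negative drive, but the long-term analysis does not. Initial states outside the ansatz are not treated. Finally, for couplings well beyond~\eqref{eq:range}, an avalanche may lift strongly inhibited neurons over $\vmax$, after which they can fall back through it. The net flux $R$ would then differ from the spike rate, and our derivation would no longer apply.

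\end{document}
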